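# How Many Spanwise Modes Must Be Controlled? Sharp High-Mach Truncation Numbers for Damped Two-Dimensional Elastic Plates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Motivated by the modal truncation in Huang and Wang's boundary control of a shear-deformable plate in supersonic flow, this paper determines the least truncation number $N_*$ that permits exponential stabilization once the plate is damped. We keep their piston-theory model and ordering of wave speeds. The flow parameter $\xi$, which is proportional to the Mach number, tends to infinity with all other parameters fixed. For mass-proportional viscous damping that exceeds the aerodynamic anti-damping, $N_*\sim Ce^{\xi/4}$ under an explicit nonresonance condition on the wave speeds. If that condition fails then, apart from one exceptional parameter value, no finite truncation works for large $\xi$. For Kelvin–Voigt damping, $N_*\sim C'\sqrt\xi$. Both constants are identified. The exponential law comes from a feedback loop between deflection and rotation waves, closed at the two free edges.

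**Index Terms:** Boundary control; Mindlin–Timoshenko plate; Modal truncation; Piston theory; High-frequency flutter.

## I. Introduction

### A. Motivation

Huang and Wang [1] suppress the flutter of an elastic plate by expanding its motion in spanwise Fourier modes and applying backstepping to the modes $n\le N$. Their Remark 1 suggests that structural damping makes the omitted modes stable, so that $N$ can be chosen rigorously. We ask how large $N$ must then be at the high Mach numbers for which the design is intended.

A modest answer might be expected. The flow enters as a bounded perturbation whose norm is linear in the Mach number. Moreover, if the deflection did not act on the rotations, the viscously damped plate would be stable at every Mach number (Remark 2). Nevertheless, the required $N$ can be exponentially large or infinite, as Table I shows.

**Table I.** Least truncation number as $\xi\to\infty$, for $\epsilon>\mu_1>\mu_2$. The parameters are defined in Section II.

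| Damping | Wave speeds | $N_*$ |
|---|---|---|
| Viscous, $d>\max\{0,\theta/(2\epsilon)\}$ | $\epsilon^2<4(\epsilon-\mu_1)(\epsilon-\mu_2)$ | $\sim\frac L\pi K_*e^{\xi/4}$ |
| Viscous, $d>\max\{0,\theta/(2\epsilon)\}$ | otherwise, with $\epsilon\ne\mu_1+\mu_2$ | $\infty$ |
| Kelvin–Voigt, $\eta>0$ | no further condition | $\sim\frac L\pi(\epsilon/8)^{1/4}\sqrt{\xi/\eta}$ |

### B. Boundary control and flutter of elastic plates

Chen, Vazquez and Krstic [2] obtained rapid stabilization of a Timoshenko beam, and [1] extends the approach to any prescribed number of plate modes. The mathematical theory of panel flutter is surveyed in [3]. Howell et al. [4] study the onset of instability for piston-theoretic beams. For a Timoshenko cantilever, [5] finds coupled-mode and single-mode flutter by Galerkin truncation. We know of no earlier asymptotic count of the unstable spanwise modes of a shear-deformable plate.

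### C. Instability produced by weak coupling

Kulikovskii [6] explained the instability of long systems through an amplified wave and a returning wave that convert into each other at the ends. In lattice models, the critical non-Hermitian skin effect [7], [8] describes how an exponentially weak coupling changes the spectrum of two chains with different drifts. Our viscous mechanism is of this kind. Here the coupling weakens with frequency, so the task is to find the largest spanwise wave number that sustains the loop, over all frequencies and propagation angles. The Kelvin–Voigt mechanism is related to Ziegler's destabilization by damping [9].

### D. Main contribution

1. For viscous damping and nonresonant wave speeds, we prove the exponential law with its exact constant (Theorem 1).
2. For resonant wave speeds with $\epsilon\ne\mu_1+\mu_2$, no fixed viscous damping justifies truncation at large Mach number (Theorem 2).
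3. For Kelvin–Voigt damping, we prove the square-root law with its exact constant (Theorem 3).

Theorem 4 confirms, by the classical decomposition method [10], that controlling the modes up to $N_*$ stabilizes the full plate in the two finite cases.

### E. Notation

A prime denotes $\partial_x$ and $\|\cdot\|$ is the $L^2(0,1)$ norm. We write $|f|_\partial=|f(0)|+|f(1)|$. Positive constants $c,C$ may change from line to line, and $f\asymp g$ means $cg\le f\le Cg$.

## II. Modeling

### A. Equations of motion and boundary conditions

On $(0,1)\times(0,L)$, add viscous damping $d$ and Kelvin–Voigt damping $\eta$ to the plant of [1]:

$$
\begin{aligned}
\epsilon(w_{tt}+2dw_t)&=(1+\eta\partial_t)(w_{xx}+w_{yy}-\alpha_x-\beta_y)+\theta w_t+\xi w_x,\\
\mu_1(\alpha_{tt}+2d\alpha_t)&=(1+\eta\partial_t)\big(\alpha_{xx}+\alpha_{yy}+\beta_{xy}+b(w_x-\alpha)\big),\\
\mu_2(\beta_{tt}+2d\beta_t)&=(1+\eta\partial_t)\big(\beta_{xx}+\beta_{yy}+\alpha_{xy}+b(w_y-\beta)\big).
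\end{aligned}\tag{1}
$$

Here $b>0$ is the coefficient $a/\epsilon$ of [1]. As there, $\epsilon>\mu_1>\mu_2>0$. The sides $y=0,L$ satisfy $w=\alpha=\beta_y=0$. The edge load

$$(1+\eta\partial_t)(w_x-\alpha,\ \alpha_x,\ \beta_x+\alpha_y)$$

vanishes at $x=0$ and equals the input $U(t,y)$ at $x=1$.

Let $\theta\in\mathbb R$, $\xi\ge1$ and $d_0=d-\theta/(2\epsilon)$. We consider two cases:

- **(V)** $\eta=0$, $d>0$ and $d_0>0$.
- **(KV)** $\eta>0$ and $d\ge0$.

*Remark 1.* In [1], $\theta$ depends on the gas only through its density and sound speed, and $\xi$ is $\theta$ times the flow speed. Thus $\xi\to\infty$ with $\theta$ fixed is the high-Mach limit at a fixed altitude. For the unactuated plate, the substitution $(x,\alpha)\mapsto(1-x,-\alpha)$ reverses $\xi$. Our counts therefore cover both sign conventions for the pressure.

### B. Fourier modes and the truncation number

Expand $w,\alpha$ in $\sin k_ny$ and $\beta$ in $\cos k_ny$, where $k_n=n\pi/L$. The modes decouple. Mode $0$ contains only $\beta$ and is exponentially stable. Call mode $n\ge1$ *unstable* if, for $U=0$, it has an eigenvalue with $\operatorname{Re}s\ge0$. Define

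$$N_*(\xi)=\sup\big(\{0\}\cup\{n:\text{mode }n\text{ is unstable}\}\big).$$

For $k\ge\pi/L$ and $\psi=(\alpha,\beta)$, Korn's inequality reads

$$\|\psi'\|^2+k^2\|\psi\|^2\le C\big(\|\alpha'\|^2+k^2\|\beta\|^2+\|\beta'+k\alpha\|^2\big).\tag{2}$$

To see that $C$ is uniform, cut $(0,1)$ into intervals of length comparable to $1/k$ and rescale. On each piece the inequality follows by compactness, since its right side vanishes only for $\psi=0$.

The stiffness operator $S$ acts on $u=(w,\alpha,\beta)$ and is self-adjoint in $L^2$ with weights $(b\epsilon,\mu_1,\mu_2)$. Its modal form is the bracket in (2) plus $b\|w'-\alpha\|^2+b\|kw-\beta\|^2$. The energy norm is therefore equivalent to the $H^1\times L^2$ norm.

The generator is $\mathcal A=\mathcal A^0+\mathcal B$. Here $\mathcal A^0$ generates the exponentially stable contraction semigroup of the plate without flow. The operator $\mathcal B$ has norm $O(\xi)$ and takes values in the velocity component. In particular, every eigenvalue satisfies $\operatorname{Re}s\le C_0\xi$, where we fix $C_0$ so that $C_0\xi\ge\|\mathcal B\|+1$.

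## III. Truncation Under Viscous Damping

Throughout this section, (V) holds.

### A. Transformation to a coupled first-order system

Put $\gamma=w'-\alpha$, $m=\alpha'$, $\tau=\beta'+k\alpha$, and

$$\lambda=s^2+2ds,\quad p_0^2=k^2+\epsilon(s^2+2d_0s),\quad A=k^2+\mu_1\lambda,\quad B=k^2+b+\mu_2\lambda.$$

The modal eigenvalue problem is

$$
\begin{aligned}
w'&=\gamma+\underline{\alpha},&\gamma'&=p_0^2w-\xi\gamma-\underline{(\xi\alpha+k\beta)},\\
\alpha'&=m,&m'&=\mu_1\lambda\alpha+k\tau-\underline{b\gamma},\\
\beta'&=\tau-k\alpha,&\tau'&=B\beta-\underline{bkw},
\end{aligned}\tag{3}
$$

with $\gamma=m=\tau=0$ at both ends. The underlined terms couple the deflection to the rotations.

For a reference frequency $\omega\ge0$, let $\rho=\sqrt{k^2+\omega^2}$, $\kappa=k/\omega$, and

$$R(\kappa)=\kappa^4-\epsilon\kappa^2+(\epsilon-\mu_1)(\epsilon-\mu_2),\qquad
\chi(\kappa)=\frac{(\epsilon-\kappa^2)(\epsilon-\mu_2-\kappa^2)}{R(\kappa)}.$$

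Set $r=\omega^4R(\kappa)$ and $\delta=\rho^3/|r|$, with $r=k^4$ and $\chi=1$ when $\omega=0$. Then $(1+|\chi|)/\rho\le C\delta$. The *nonresonance condition* is

$$\epsilon^2<4(\epsilon-\mu_1)(\epsilon-\mu_2).\tag{NR}$$

It says that $R>0$, or equivalently that deflection and rotation waves have different phase speeds in every direction. It implies $\delta\asymp1/\rho$.

We work along sequences $(\xi,k,\omega)$ such that

$$\xi\delta\to0,\qquad \xi^2/\rho\to0,\qquad\kappa\to\kappa_\infty\in[0,\infty].\tag{4}$$

Estimates hold far enough along the sequence, uniformly in the region

$$s=i\omega+z,\qquad \operatorname{Re}z\ge0,\quad |z|\le C_0\xi.\tag{5}$$

With $V=(w,\gamma/\rho)$ and $Y=(\alpha,\beta,m/\rho,\tau/\rho)$, system (3) becomes

$$V'=\mathsf M_0V+\mathsf E_0Y,\qquad Y'=\mathsf M_1Y+\mathsf E_1V.$$

The matrices $\mathsf E_j=O(1)$ collect the underlined terms, and $\mathsf M_j=O(\rho)$. Superscripts $u$ and $f$ denote the displacement half and the force half of $V$ or $Y$.

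If $Y'=\mathsf M_1Y$, then $P=(\alpha,\tau)^\top$ satisfies

$$P'=\binom m{B\beta},\qquad P''=HP,\qquad H=\begin{pmatrix}\mu_1\lambda&k\\-kB&B\end{pmatrix}.\tag{6}$$

The eigenvalues $p_1^2,p_2^2$ of $H$ are the roots of $\mathcal P(\zeta)=(\zeta-A)(\zeta-B)+k^2\zeta$. We take $\operatorname{Re}p_j\ge0$ for $j=0,1,2$.

### B. Decoupling transformation and target system

A Riccati transformation, of the type used in singular perturbation theory [11], moves all the coupling to the boundary.

**Lemma 1.** *Under (4), a change of variables $I+O(\delta)$, constant in $x$ and holomorphic in $s$, converts (3) into*

$$V'=(\mathsf M_0+O(\delta))V,\qquad Y'=(\mathsf M_1+O(\delta))Y,\tag{7}$$

*with the following conditions at both ends:*

$$V^f=\ell_0Y^u+O(\delta^2)V^u,\qquad Y^f=\ell_1V^u+O(\delta^2)Y^u.\tag{8}$$

*Here $\ell_0=(\chi/\rho,0)+O(\xi\delta^2)$ and $\ell_1=(b\chi/\rho,0)^\top+O(\xi\delta^2)$.*

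The proof is given in Appendix A.

### C. Gain of the loop

Put $a_j=\mu_j-\kappa^2$. The squared chordwise slownesses $Q_1,Q_2$ of the rotation waves solve

$$(Q-a_1)(Q-a_2)=\kappa^2Q.\tag{9}$$

The discriminant is

$$\mathcal D=(\mu_1-\mu_2)^2+2(\mu_1+\mu_2)\kappa^2-3\kappa^4.$$

It has one positive zero $\bar\kappa$, and $\mu_1<\bar\kappa^2<\mu_1+\mu_2$. On $[0,\bar\kappa]$, order the roots so that $Q_1\ge Q_2$. Then $Q_1>0$, and $Q_2$ has the sign of $a_1a_2$. Since

$$R(\sqrt{\mu_2})=R(\sqrt{\epsilon-\mu_2})=(\epsilon-\mu_2)(\epsilon-\mu_1-\mu_2),\tag{10}$$

condition (NR) implies $\bar\kappa^2<\epsilon$.

For $\kappa\le\bar\kappa$ with $\kappa^2<\epsilon$, set

$$q_0=\sqrt{\epsilon-\kappa^2},\qquad h_j=|Q_j-a_2|\sqrt{|Q_j|}\quad(j=1,2).$$

Call an index $j$ *propagating* if $j=0$ or $Q_j>0$. For $\kappa<\bar\kappa$, the propagating waves cross the chord in the times

$$T_0=\frac\epsilon{q_0},\qquad T_j=\frac{|\mu_1(Q_j-a_2)+\mu_2(Q_j-a_1)|}{\sqrt{\mathcal DQ_j}}.$$

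Finally, put $d_1=d_2=d$, $t_j=\tanh(p_j/2)$, and

$$J=\frac{\sqrt{\mathcal D}}2\Big(\frac1{I_+}-\frac1{I_-}\Big),\qquad
I_\pm=\begin{cases}h_1t_1^{\pm1}+h_2t_2^{\pm1},&Q_2>0,\\ h_1t_1^{\pm1}+ih_2,&Q_2\le0.\end{cases}\tag{11}$$

**Lemma 2.** *Assume (4) and $\delta^2e^{\xi/2}=O(1)$. Assume also either (NR) or $\kappa_\infty^2\in(0,\mu_1)\setminus\{\mu_2\}$. The eigenvalues in (5) are the zeros of a holomorphic function $\Phi$. If $\kappa_\infty\ge\bar\kappa$, then $\Phi=1+o(1)$. If $\kappa_\infty<\bar\kappa$, then*

$$\Phi(s)=1-\frac{b\,\chi(\kappa)^2e^{\xi/2}}{\omega^2q_0}\,\frac J{\sinh p_0}+o(1),\tag{12}$$

*and every propagating index satisfies*

$$\operatorname{Re}p_j=(T_j+o(1))(d_j+\operatorname{Re}s),\qquad dp_j/ds=T_j+o(1).\tag{13}$$

*Here $q_0,Q_j,h_j,T_j,\mathcal D$ are evaluated at $\kappa_\infty$.*

The proof is given in Appendix B. The largest value of $|J|$ over the phases has a closed form:

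$$G(\kappa,g)=\begin{cases}
\dfrac{\sqrt{\mathcal D}}2\left[\dfrac1{\sum_{j=1}^2h_j\tanh(gT_j/2)}-\dfrac1{\sum_{j=1}^2h_j\coth(gT_j/2)}\right],&Q_2>0,\\[3mm]
\dfrac{\sqrt{\mathcal D}\,h_1}{(h_1^2+h_2^2)\sinh(gT_1)},&Q_2\le0.\end{cases}$$

**Lemma 3.** *Let $g>0$. If $\operatorname{Re}p_j\ge gT_j$ for the propagating indices $j\ge1$, then $|J|\le G(\kappa,g)$. When these real parts equal $gT_j$, some choice of the imaginary parts gives $J=G(\kappa,g)$.*

*Proof.* Let $Q_2>0$. Both $t_j$ and $1/t_j$ lie in the disc with diameter $[\tanh(gT_j/2),\coth(gT_j/2)]$. Positive combinations and inversion act on such discs through the endpoints of their real diameters. Hence $1/I_+$ and $1/I_-$ lie in one disc of diameter $2G/\sqrt{\mathcal D}$. Real $p_j=gT_j$ give equality.

If $Q_2\le0$, formula (11) simplifies to

$$J=\frac{\sqrt{\mathcal D}\,h_1}{(h_1^2+h_2^2)\sinh\big(p_1+2i\arg(h_1+ih_2)\big)},\tag{14}$$

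and both claims follow. ∎

### D. Main results

Define

$$K(\kappa)^2=\frac{b\,\kappa^2\chi(\kappa)^2\,G(\kappa,d)}{q_0\sinh(d_0T_0)},\qquad K_*=\sup_{0<\kappa<\bar\kappa}K(\kappa).\tag{15}$$

Under (NR), $0<K_*<\infty$, because $R,q_0,h_1,T_0,T_1$ are bounded away from zero.

**Theorem 1.** *Assume (V) and (NR), and fix $c_0\in(0,\frac12)$. For all large $\xi$, every mode with*

$$c_0K_*e^{\xi/4}\le k_n\le(1-c_0)K_*e^{\xi/4}$$

*has an eigenvalue with $\operatorname{Re}s>0$, and no mode with $k_n\ge(1+c_0)K_*e^{\xi/4}$ is unstable. In particular,*

$$N_*(\xi)\sim\frac L\pi K_*e^{\xi/4},$$

*and the number of unstable modes has the same asymptotics.*

*Proof.* Suppose that $\xi\to\infty$ and that modes with $k\ge(1+c_0)K_*e^{\xi/4}$ have eigenvalues with $\operatorname{Re}s\ge0$. By conjugation we may take $\omega=\operatorname{Im}s\ge0$. Lemma 2 applies along a subsequence.

If $\kappa_\infty\ge\bar\kappa$, then $\Phi(s)\to1$. Otherwise, $\omega^{-2}=\kappa^2k^{-2}$, (13) and Lemma 3 give

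$$\limsup|\Phi(s)-1|\le\frac{K(\kappa_\infty)^2}{(1+c_0)^2K_*^2}<1,$$

where $K(0)=0$. Both alternatives contradict $\Phi(s)=0$.

For the instability claim, we first show that the propagating $T_j$ are rationally independent outside a countable set of $\kappa$. They are analytic on each of the three intervals into which $\sqrt{\mu_2}$ and $\sqrt{\mu_1}$ cut $(0,\bar\kappa)$. An integer relation valid at uncountably many points therefore holds on a whole interval.

Such a relation cannot involve $T_2$, which alone blows up at $\sqrt{\mu_2}$ and $\sqrt{\mu_1}$. The remaining relation extends analytically to $(0,\bar\kappa)$. It is trivial, because $T_1$ blows up at $\bar\kappa$ and $T_0$ does not.

Now take any sequence with $\xi\to\infty$ and $ke^{-\xi/4}\to K_0\in(0,K_*)$. The function $K$ is continuous on the closed middle interval and on the two open outer intervals. We can thus choose $\kappa_\infty$ with $K(\kappa_\infty)>K_0$ and independent $T_j$. By continuity, there is $\sigma>0$ such that replacing $d,d_0$ by $d+\sigma,d_0+\sigma$ in (15) turns $K(\kappa_\infty)$ into $K_0$.

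Let $\phi_0=0$, and let the other $\phi_j$ be the phases from Lemma 3 for $g=d+\sigma$. By Kronecker's theorem, all sufficiently long orbit segments of the torus flow with velocity $(T_j)$ pass as close to $(\phi_j)$ as desired. Using (13) and a diagonal argument, choose $\omega=k/\kappa_\infty+o(k)$ such that

$$\operatorname{Im}p_j(i\omega+\sigma)\to\phi_j\pmod{2\pi}$$

for each propagating $j$. By (12) and (13), $\Phi(i\omega+z)$ converges locally uniformly on $\operatorname{Re}z>0$. The limit vanishes at $z=\sigma$ and tends to $1$ as $z\to+\infty$. Hurwitz's theorem gives eigenvalues $s=i\omega+\sigma+o(1)$. Every sequence in the stated range has a subsequence of this kind, which proves the claim. ∎

*Remark 2.* Formula (12) explains the exponent. A deflection wave gains a factor $e^{\xi/2}$ across the chord and returns as a rotation wave, on which the flow has no leading-order effect. Each of the two conversions costs a factor of order $1/k$, so the loop gain is of order $e^{\xi/2}/k^2$.

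If $b=0$, the loop is open. The rotations are then stable, and the remaining eigenvalues solve $\epsilon(s^2+2d_0s)+k^2+\nu=0$ with $\nu=0$ or $\nu=\xi^2/4+j^2\pi^2$, $j\ge1$. Hence $N_*=0$ for every $\xi$.

At resonance, the conversion no longer weakens with frequency.

**Theorem 2.** *Assume (V), $\epsilon^2\ge4(\epsilon-\mu_1)(\epsilon-\mu_2)$ and $\epsilon\ne\mu_1+\mu_2$. For all large $\xi$, every mode with $k_n\ge\xi e^{\xi/4}$ has an eigenvalue with $\operatorname{Re}s>0$. Thus $N_*(\xi)=\infty$.*

*Proof.* Let $\kappa_\infty$ be the least positive zero of $R$. The hypothesis gives $\epsilon<2\mu_1$, so $\kappa_\infty^2\le\epsilon/2<\mu_1$. By (10), $\kappa_\infty^2\ne\mu_2$ and the numerator of $\chi$ does not vanish at $\kappa_\infty$.

Let $\Psi_\phi(z)$ denote $J/\sinh p_0$ with $p_j=i\phi_j+T_j(d_j+z)$ for the propagating indices. We claim that

$$\Psi_\phi(z)=c_\phi e^{-Tz}(1+o(1))\quad\text{as }\operatorname{Re}z\to\infty,\tag{16}$$

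uniformly in $\phi$ and $\operatorname{Im}z$, with $T>0$ and $|c_\phi|\asymp1$.

If $Q_2<0$, this follows from (14). If $Q_2>0$, then

$$J=\frac{2\sqrt{\mathcal D}\,(h_1e^{-p_1}+h_2e^{-p_2})}{(h_1+h_2)^2}+O\big(|e^{-p_1}|^2+|e^{-p_2}|^2\big).$$

When $T_1\ne T_2$, one exponential dominates. When $T_1=T_2$, the two cannot cancel, since $\kappa_\infty^2<\mu_2$ gives $Q_2<a_2<Q_1$ and

$$h_1-h_2=(\sqrt{Q_1}+\sqrt{Q_2})(\mu_1-\sqrt{a_1a_2})>0.$$

This proves (16).

Apply Rouché's theorem on the circle of radius $1/T$ about $T^{-1}\log(\Lambda c_\phi)$. It shows that, for one large fixed $\Lambda$ and every $\phi$, the function $1-\Lambda\Psi_\phi$ has a zero with $\operatorname{Re}z>0$.

Take any sequence with $\xi\to\infty$ and $k\ge\xi e^{\xi/4}$. Since $\chi$ has a pole at $\kappa_\infty$, we can choose $\kappa\to\kappa_\infty$ from below so that

$$b\kappa^2\chi(\kappa)^2e^{\xi/2}=\Lambda\,q_0(\kappa_\infty)\,k^2.$$

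With $\omega=k/\kappa$, we have $\delta\asymp|\chi|/\omega\asymp e^{-\xi/4}$, so Lemma 2 applies. Along a subsequence the phases converge, and $\Phi(i\omega+z)\to1-\Lambda\Psi_\phi(z)$. Hurwitz's theorem completes the proof. ∎

## IV. Truncation Under Kelvin–Voigt Damping

### A. A criterion excluding eigenvalues

Assume (KV), and put $v=1+\eta s$ and $\hat\epsilon=\epsilon/\eta^2$. The unstable half-plane is $\operatorname{Re}v\ge1$. There, the eigenvalue problem is (3) with $\xi$ replaced by $\xi/v$ and with

$$\lambda=\frac{s^2+2ds}v,\qquad p_0^2=k^2+\frac{\epsilon(s^2+2d_0s)}v=k^2+\hat\epsilon v+O(1).$$

The roots of $\nu^2+(\xi/v)\nu-p_0^2=0$ are

$$\nu_\pm=-\frac\xi{2v}\pm p,\qquad p^2=\frac{\xi^2}{4v^2}+p_0^2.$$

**Lemma 4.** *Consider a sequence with $k\to\infty$, $\xi\le Ck^2$, $\operatorname{Re}v\ge1$, and*

$$\operatorname{Re}\nu_+\ge-C,\qquad\operatorname{Re}\nu_-\le C,\qquad|1-e^{-2p}|\ge c,\qquad|p|\to\infty.$$

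*Then $s$ is eventually not an eigenvalue. This holds uniformly when $b$ is replaced by any number in $[0,b]$.*

The proof is given in Appendix C.

### B. Result for Kelvin–Voigt damping

**Theorem 3.** *Assume (KV), fix $c_0\in(0,\frac12)$, and put $k_*=(\epsilon/8)^{1/4}\sqrt{\xi/\eta}$. For all large $\xi$, every mode with $c_0k_*\le k_n\le(1-c_0)k_*$ has an eigenvalue with $\operatorname{Re}s>0$, and no mode with $k_n\ge(1+c_0)k_*$ is unstable. In particular, $N_*(\xi)\sim Lk_*/\pi$.*

*Proof.* Put $\vartheta=(k_*/k)^4=\hat\epsilon\xi^2/(8k^4)$.

First let $k\ge(1+c_0)k_*$. Then $\xi\le Ck^2$ and $\vartheta\le(1+c_0)^{-4}<1$. Suppose that $\operatorname{Re}v\ge1$ and that one root is $\nu=-g+i\zeta$, with $g,\zeta$ real and $g$ bounded. Writing $\varrho^2=k^2+\zeta^2$, we have

$$\xi\nu/v=\varrho^2+2ig\zeta+\hat\epsilon v+O(1).$$

The right side has real part at least $\varrho^2/2$, so $v=O(k)$. Solving for $v$ gives first $v=i\xi\zeta/\varrho^2+O(1)$. A second substitution gives

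$$\operatorname{Re}v=\frac{\xi g}{k^2}\,\frac{q-1}{(q+1)^2}+\frac{8\vartheta q}{(q+1)^3}+O(1/k),\qquad q=\frac{\zeta^2}{k^2}.\tag{17}$$

The number $g_0=2\vartheta k^2/\xi=\hat\epsilon\xi/(4k^2)$ is bounded. For $g=g_0$, the main term of (17) equals

$$\vartheta\left[1-\frac{(q-1)^2(q+3)}{(q+1)^3}\right]\le\vartheta.$$

Hence, for a small fixed $c$ and large $\xi$, no root lies in the strip $|\operatorname{Re}\nu+g_0|\le c$ when $\operatorname{Re}v\ge1$. For large real $v$, the roots lie on opposite sides of this strip. By continuity they do so throughout the half-plane. With $\nu_+$ on the right, the first three displayed conditions of Lemma 4 hold.

If $p$ stayed bounded along a subsequence, both roots would have bounded real parts. Then $\nu_+\nu_-=-p_0^2=-k^2+O(k)$ would give $q\to1$, and (17) would give $\operatorname{Re}v=\vartheta+o(1)<1$. Therefore $|p|\to\infty$, and Lemma 4 excludes unstable eigenvalues.

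For the instability claim, it suffices to take $\vartheta\to\vartheta_\infty\in(1,\infty)$. Put $v_0=i\xi/(2k)$, so that $|v_0|\asymp k$. Taylor expansion gives, uniformly for bounded $z$,

$$\frac{v_0}{2k^2}\,p^2\big|_{v=v_0+\vartheta+z}=z+O(1/k).$$

This map is eventually univalent on a small fixed disc about $z=0$, on which $\operatorname{Re}v>1$, and its image contains a fixed disc about $0$. With $j=\lfloor k^{1/4}\rfloor$, the disc $|p-ij\pi|\le1$ therefore parametrizes a Jordan domain in $\operatorname{Re}v>1$.

On its boundary, $\operatorname{Re}(\xi/v)=O(1)$ and Lemma 4 applies for every coupling in $[0,b]$. By the argument principle, the characteristic determinant of (3) has the same number of zeros inside for all these couplings. At coupling zero and $p=ij\pi$, there is the eigenfunction

$$\alpha=\beta=0,\qquad w=\nu_-e^{\nu_+x}-\nu_+e^{\nu_-x}.$$

The number of zeros is thus positive. ∎

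## V. Truncated Feedback Control

**Theorem 4.** *Fix $\xi\ge1$. If $N<N_*(\xi)$, some initial state cannot be driven to zero, even asymptotically, by any input confined to the modes $n\le N$.*

*Conversely, assume (KV), or (V) together with (NR). Then $N_*(\xi)<\infty$, and a bounded finite-rank state feedback using only the modes $n\le N_*(\xi)$ makes the full plate (1) exponentially stable in $H^1\times L^2$.*

*Proof.* An unstable mode with $n>N$ is unaffected by the input. This proves the first claim.

Appendix D shows that the spectrum of $\mathcal A$ in $\operatorname{Re}s\ge0$ consists of finitely many isolated eigenvalues of finite multiplicity. It also shows that the resolvent is bounded in that half-plane for large $|s|$. Split off these eigenvalues. The remaining part has a bounded resolvent on the closed right half-plane. In a Hilbert space, this implies exponential stability by the Gearhart–Prüss theorem [12].

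The finite-dimensional part passes the Hautus test in each mode. Indeed, a left eigenvector is given by a solution $\phi$ of the adjoint second-order boundary value problem, and the input acts on it through $\phi(1)$. If $\phi(1)=0$, the adjoint boundary conditions give $\phi'(1)=0$, so $\phi=0$. Pole placement therefore stabilizes this part.

The resulting input and its time derivative decay exponentially, with bounds proportional to the norm of the initial state. The static response to an edge load belongs to $H^1$. One integration by parts in Duhamel's formula then gives exponential decay of the remaining part. ∎

## VI. Numerical Example

Take the values of [1]: $\epsilon=3$, $\mu_1=1.8$, $\mu_2=0.2$, $b=1/15$, $\theta=0.057$ and $L=9$. Condition (NR) holds, since $9<13.44$. The simulation in [1] uses $\xi=0.2$ and $N=3$. However, the Mach 3 data in its Table II, inserted into its definition of $\xi$, give $\xi\approx58.2$.

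For $d=1$ and $\kappa=1$, one finds $\chi\approx2.647$, $T_0\approx2.121$, $T_1\approx1.838$ and $G\approx0.227$. Hence $K_*\ge K(1)\approx0.136$. At $\xi=58.2$, the leading term in Theorem 1 is at least $8\times10^5$. For $\eta=1$, the leading term in Theorem 3 is about $17$.

These figures evaluate the asymptotic formulas and are not certified counts at this $\xi$. The first corresponds to wavelengths far below the plate thickness, so it should be read as a limitation of the viscously damped model.

## VII. Conclusion and Future Work

Whether damping justifies spanwise truncation depends on the damping law and on the wave speeds. Under the hypotheses of Table I, the least truncation number grows like $\sqrt\xi$, grows like $e^{\xi/4}$, or is infinite. These results concern exponential stability at some positive rate, and they give no explicit threshold for "large $\xi$". The viscous case $\epsilon=\mu_1+\mu_2$, where resonance occurs at grazing incidence, remains open. So does the transition between the laws as $\eta\to0$.

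## Appendix A. Proof of Lemma 1: The Decoupling Transformation

Write the old variables as $V+X_0Y$ and $Y+X_1V$. The equations decouple, with matrices $\mathsf M_0+\mathsf E_0X_1$ and $\mathsf M_1+\mathsf E_1X_0$, provided that

$$
\begin{aligned}
X_1\mathsf M_0-\mathsf M_1X_1&=\mathsf E_1-X_1\mathsf E_0X_1,\\
X_0\mathsf M_1-\mathsf M_0X_0&=\mathsf E_0-X_0\mathsf E_1X_0.
\end{aligned}\tag{A.1}
$$

Define the *principal system* by setting $\xi=d=d_0=0$ and $s=i\omega$, and by dropping $b$ from $B$. This changes $\mathsf M_j$ by $O(\xi)$ and $\mathsf E_j$ by $O(\xi/\rho)$. For the principal system,

$$\mathsf M_0^2=p_0^2I,\qquad\mathcal P(\mathsf M_1^2)=0,\qquad\mathcal P(p_0^2)=r.$$

Hence $(p_0^2-\mathsf M_1^2)^{-1}=O(\rho^2/|r|)$. The equation $X\mathsf M_0-\mathsf M_1X=E$ has the unique solution

$$X=(p_0^2-\mathsf M_1^2)^{-1}(E\mathsf M_0+\mathsf M_1E)=O(\delta|E|).$$

The other linear equation is solved in the same way.

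Consequently, (A.1) is a fixed-point problem on a ball of radius $C\delta$, with contraction constant $O(\xi\delta)$. Its solution is holomorphic in $s$ and satisfies $X_j=X_j^\circ+O(\xi\delta^2)$. Here $X_j^\circ$ solves the principal equation without the quadratic term. This proves (7).

The boundary conditions are $(V+X_0Y)^f=0$ and $(Y+X_1V)^f=0$. Solving for $V^f$ and $Y^f$ gives (8). Up to $O(\xi\delta^2)$, the matrix $-\ell_j$ is the displacement-to-force block of $X_j^\circ$.

We compute these blocks in the principal system, where $\chi=p_0^2(p_0^2-B+k^2)/r$. The matrix $X_j^\circ$ maps a free wave to the response it forces with the same spatial exponents.

The free wave $w=\cosh p_0x$ forces

$$\alpha''-k\beta'-A\alpha=-bw',\qquad\beta''+k\alpha'-B\beta=-bkw.$$

The response is $\alpha=-bp_0r^{-1}(p_0^2-B+k^2)\sinh p_0x$, with $\beta$ a multiple of $\cosh p_0x$. Thus $m(0)=-b\chi$ and $\tau(0)=0$, which gives $\ell_1$.

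A free rotation wave forces $\gamma''-p_0^2\gamma=(p_0^2+k^2)\alpha-k\tau$. By (6),

$$\gamma=(p_0^2+k^2,\,-k)(H-p_0^2)^{-1}P.$$

The first column of the inverse is $r^{-1}(B-p_0^2,\ kB)^\top$. Hence $\gamma=-\chi\alpha$ wherever $\tau=0$, which gives $\ell_0$. ∎

## Appendix B. Proof of Lemma 2: The Characteristic Function

### A. The deflection block

The first matrix in (7) has the form

$$-\frac{\tilde\xi}2I+\begin{pmatrix}n_1&\rho+O(\delta)\\n_2/\rho&-n_1\end{pmatrix},$$

where $\tilde\xi=\xi+O(\delta)$, $n_1=O(\xi)$ and $n_2=p_0^2+O(\rho\delta)$. Its trace-free part has eigenvalues $\pm p$, with $\operatorname{Re}p\ge0$ and $p^2=p_0^2+o(\rho)$.

If $\omega/\rho$ is small, then $\operatorname{Re}p_0^2\ge\rho^2/2$. Otherwise $\operatorname{Im}p_0^2\ge c\rho$. In both cases,

$$|p|^2\ge c\rho,\qquad\operatorname{Re}p\ge c\rho/|p|\ge c,\qquad n_2/p^2\to1.$$

Exponentiating the matrix gives

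$$
\begin{aligned}
V^u(0)&=\frac\rho{n_2}\Big[\frac{pe^{\tilde\xi/2}}{\sinh p}V^f(1)-(p\coth p-n_1)V^f(0)\Big],\\
V^u(1)&=\frac\rho{n_2}\Big[(p\coth p+n_1)V^f(1)-\frac{pe^{-\tilde\xi/2}}{\sinh p}V^f(0)\Big].
\end{aligned}
$$

Write this as $V^u(i)=\sum_jW_{ij}V^f(j)$, with $i,j\in\{0,1\}$. Since $|\sinh p|\ge\operatorname{Re}p$,

$$W_{ii}=O(\rho/|p_0|)=O(\sqrt\rho),\qquad W_{01}=O(e^{\xi/2}),\qquad W_{10}=O(e^{-\xi/2}).\tag{B.1}$$

If $\kappa_\infty^2<\epsilon$, then $p_0/\omega\to iq_0$ and $p-p_0\to0$. In this case (13) holds for $j=0$ directly from the definition of $p_0$, and

$$W_{01}=\frac{\rho e^{\xi/2}}{i\omega q_0\sinh p_0}(1+o(1)).\tag{B.2}$$

### B. General estimates for the rotation block

For $Y'=\mathsf M_1Y+F$, differentiation of $m\bar\alpha+\tau\bar\beta$ gives

$$\rho\big[Y^f\cdot\overline{Y^u}\big]_0^1=\int_0^1\big(|m|^2+|\tau|^2+\mu_1\lambda|\alpha|^2+B|\beta|^2\big)dx+O(\rho\|F\|\|Y\|).\tag{B.3}$$

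If $\omega/\rho$ is small, the real part of the integral is at least $c\rho^2\|Y\|^2-C\|F\|^2$, by (2). Otherwise $\operatorname{Im}\lambda\ge c\rho$. The imaginary part then controls $Y^u$, after which the real part controls $Y^f$. In either case we obtain the first of the estimates

$$\|Y\|^2\le C\big(|Y^f|_\partial|Y^u|_\partial+\|F\|^2\big),\qquad\sup|Y|^2\le C\big(\rho\|Y\|^2+\|F\|^2\big).\tag{B.4}$$

The second follows from $\mathsf M_1=O(\rho)$. By absorption, both persist for $\mathsf M_1+O(\delta)$.

The end forces therefore determine the solution of the second equation in (7). Write $Y^u(i)=\sum_jZ_{ij}Y^f(j)$. By (B.4), $|Z|\le C\rho$.

Let $Z^*$ be the corresponding matrix for $\mathsf M_1$ itself. The bilinear form $Y_1^f\cdot Y_2^u-Y_2^f\cdot Y_1^u$ is constant on pairs of solutions of $Y'=\mathsf M_1Y$. Take $Y_1$ to be an arbitrary such solution. Take $Y_2$ to be the difference between a perturbed solution $\tilde Y$ and the unperturbed solution with the same end forces. The derivative of the form is then $O(\delta|Y_1||\tilde Y|)$. Integration and (B.4) give $|Z-Z^*|\le C\delta\sqrt{|Z||Z^*|}$, and hence

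$$|Z-Z^*|\le C\delta|Z^*|.\tag{B.5}$$

Suppose that $\kappa_\infty>\bar\kappa$, possibly infinite. The limit of $\mathsf M_1/\rho$ has no imaginary eigenvalue. A solution with a unit load at one end is therefore $O(e^{-c\rho})$ on $[\frac13,\frac23]$. Cut it off within this interval and apply (B.4) to the piece containing the unloaded end. This gives

$$Z_{01},\ Z_{10}=O(e^{-c\rho}).\tag{B.6}$$

### C. Propagating rotation waves

Let $\kappa_\infty\le\bar\kappa$, so that $p_j^2/\omega^2\to-Q_j$. An exponential solution $e^{-p_jx}Y(0)$ of $Y'=\mathsf M_1Y$ satisfies $|Y^f|\le C|Y^u|$. The imaginary part of the pointwise form of (B.3) gives $\operatorname{Re}p_j\ge c$. Thus $t_j^{\pm1}$ stay in a compact subset of the open right half-plane.

Evaluating (9) at $a_1$ and $a_2$ shows that $Q_1\ge a_1$, so $h_1>0$. It also shows that $Q_2\le a_2$ for $\kappa_\infty^2<\mu_2$, and that $Q_2>a_2$ for $\kappa_\infty^2>\mu_2$.

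For $\kappa_\infty<\bar\kappa$, the roots of $\mathcal P$ are simple. They are real for real $\lambda$ with $\lambda/\omega^2$ near $-1$, and implicit differentiation gives

$$\frac{dp_j^2}{d\lambda}\to M_j=\frac{\mu_1(Q_j-a_2)+\mu_2(Q_j-a_1)}{Q_j-Q_{3-j}}.$$

Consequently, $\operatorname{Im}p_j^2=(M_j+o(1))\operatorname{Im}\lambda$. We have $M_1>0$. Also, $M_2>0$ for $\kappa_\infty^2<\mu_2$ and $M_2<0$ for $\kappa_\infty^2>\mu_1$. This proves (13), together with

$$\frac{p_1}\omega\to i\sqrt{Q_1},\qquad
\frac{p_2}\omega\to\begin{cases}i\sqrt{Q_2},&\kappa_\infty^2<\mu_2,\\\sqrt{-Q_2},&\mu_2\le\kappa_\infty^2\le\mu_1,\\-i\sqrt{Q_2},&\kappa_\infty^2>\mu_1.\end{cases}\tag{B.7}$$

These limits also hold at $\kappa_\infty=\bar\kappa$, after labeling the roots. Indeed, by (B.3), no $p_j$ is imaginary for $\operatorname{Re}s\ge0$. Continuation from positive real $s$ then gives $p_1p_2=\sqrt A\sqrt B$ with principal square roots. At $\bar\kappa$, this product divided by $\omega^2$ has a positive limit.

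Split the solutions of (6) into those with $P$ even $(+)$ or odd $(-)$ about $x=\frac12$. They satisfy $P'(0)=-\sqrt H\,[\tanh(\sqrt H/2)]^{\pm1}P(0)$. Put

$$f_j=p_jt_j^{\pm1},\qquad\Delta_\pm=(p_1^2-B)f_1+(B-p_2^2)f_2.$$

Lagrange interpolation of this function of $H$ gives, at $x=0$,

$$\binom\alpha\beta=-\frac1{\Delta_\pm}\begin{pmatrix}p_1^2-p_2^2&k(f_1-f_2)\\k(f_1-f_2)&(p_1^2-p_2^2)f_1f_2/B\end{pmatrix}\binom m\tau.\tag{B.8}$$

By (B.7), $\Delta_\pm=-i\omega^3(I_\pm+o(1))$, and $\operatorname{Re}I_\pm\ge c$. Moreover, $|f_1f_2|\le C\sqrt{|AB|}$ and $|B|\ge c\rho$. Hence

$$|Z^*|\le C\sqrt\rho,\qquad\text{and}\qquad|Z^*|\le C\ \text{ if }\kappa_\infty^2\ne\mu_2.\tag{B.9}$$

Finally, apply a unit moment $m(0)=1$, with all other end forces zero. Adding its even and odd parts, we find

$$\frac{(Z^*_{10})_{11}}\rho=\alpha(1)=\frac{p_1^2-p_2^2}2\Big(\frac1{\Delta_-}-\frac1{\Delta_+}\Big)=\frac{iJ+o(1)}\omega.\tag{B.10}$$

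### D. Closing the loop

Under either hypothesis of Lemma 2, $\delta^2|Z|\to0$. We can therefore eliminate $Y^u$ from (8). This gives $V^f(i)=\sum_j\Theta_{ij}V^u(j)$, where

$$|\Theta|\le C\delta^2(1+|Z|),\qquad\Theta_{10}=\ell_0\hat Z_{10}\ell_1,\qquad\hat Z=(I-ZE)^{-1}Z,$$

and $E=O(\delta^2)$ is block diagonal. The eigenvalues are exactly the zeros of

$$\Phi=\det(I-W\Theta)=1-\operatorname{tr}(W\Theta)+\det W\det\Theta.$$

The quantity $(1+|W_{ii}|)|\Theta|$ is $O(\rho^{-1/2})$ under (NR), and $O(\delta^2)$ under the other hypothesis. By (B.1),

$$\Phi=1-W_{01}\Theta_{10}+o(1).$$

If $\kappa_\infty>\bar\kappa$, then (B.6) gives $\hat Z_{10}=O(e^{-c\rho})$, so $\Phi\to1$.

If $\kappa_\infty\le\bar\kappa$, then (4) and (B.9) give $\xi\delta|Z^*|\to0$. With (B.5), this yields $\hat Z-Z^*\to0$. Lemma 1 and (B.10) now give

$$\Theta_{10}=\frac{ib\chi^2J}{\rho\omega}+o(\delta^2).$$

Multiplying by (B.2) and using $\delta^2e^{\xi/2}=O(1)$ proves (12). At $\kappa_\infty=\bar\kappa$ we have $\mathcal D=0$, so $J=0$ and $\Phi\to1$. ∎

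## Appendix C. Proof of Lemma 4: Exclusion of Eigenvalues

Take an eigenfunction and put $E=\|w'\|+k\|w\|$. Test the rotation equations with $\bar\psi$. Since $\operatorname{Re}\lambda\ge-C$, inequality (2) gives $\|\psi'\|+k\|\psi\|\le CE/k$. Hence $f=\alpha'-k\beta$ satisfies

$$\|f\|\le CE/k,\qquad|\alpha|_\partial\le CEk^{-3/2}.$$

It suffices to show that $E=0$.

The deflection solves $w''+(\xi/v)w'-p_0^2w=f$, with $w'=\alpha$ at both ends. The functions $y_\pm=\nu_\pm(w'-\nu_\mp w)$ obey

$$y_\pm'=\nu_\pm(y_\pm+f),\qquad2pw'=y_+-y_-,\qquad2pw=\frac{y_+}{\nu_+}-\frac{y_-}{\nu_-}.$$

Integrate $y_+$ from $x=1$ and $y_-$ from $x=0$. The boundary conditions form a system for $y_+(1)$ and $y_-(0)$, with bounded entries and determinant $1-e^{-2p}$. The Cauchy–Schwarz inequality gives

$$\sup|y_\pm|\le C\big(|p||\alpha|_\partial+\Sigma\|f\|\big),\qquad\Sigma=\sum_\pm\frac{|\nu_\pm|}{\sqrt{1+|\operatorname{Re}\nu_\pm|}}.$$

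With $\nu_0=\min|\nu_\pm|$, it follows that

$$E\le C\Pi E,\qquad\Pi=\Big(1+\frac k{\nu_0}\Big)\Big(k^{-3/2}+\frac\Sigma{k|p|}\Big).$$

We show that $\Pi\to0$. Since $|\nu_+\nu_-|=|p_0|^2\ge k^2/2$ and $|\nu_\pm|\le Ck^2+|p_0|$, we have $\nu_0\ge c$. If $|v|\le\xi$, then $|p_0|\le Ck$. Otherwise $|p_0|\le|p|+1$. Thus $\nu_0\le C(k+|p|)$. Using $\Sigma\le2\nu_0+2|p|$, we obtain

$$\Pi\le C\big(k^{-1/2}+|p|^{-1}+\nu_0^{-1}\big).$$

It remains to consider a subsequence on which $\nu_0$ is bounded. The other root is then $-\xi/v+O(1)$, and $|\xi/v|\asymp|p|\asymp k^2$. Also,

$$\operatorname{Re}(\xi/v)\ge|\xi/v|^2/\xi\ge ck^2.$$

Hence $\Sigma=O(k)$ and $\Pi=O(k^{-1/2})$. ∎

## Appendix D. Resolvent Estimates for Theorem 4

Constants here may depend on $\xi$. By the identity

$$(s-\mathcal A)^{-1}=(s-\mathcal A^0)^{-1}+(s-\mathcal A)^{-1}\mathcal B(s-\mathcal A^0)^{-1},$$

it suffices to treat right sides in the velocity component.

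*Case (KV).* We have $(s-\mathcal A^0)^{-1}(0,F)=(u,su)$ with $u=v^{-1}(\lambda+S)^{-1}F$. This operator is compact. By the spectral theorem and $\lambda=s/\eta+O(1)$, its norm tends to zero as $|s|\to\infty$ in $\operatorname{Re}s\ge0$. The same holds for $(s-\mathcal A^0)^{-1}\mathcal B$. A Neumann series gives the resolvent bound. The analytic Fredholm theorem, applied on a slightly larger half-plane, gives the claim about the spectrum.

*Case (V) with (NR).* The resolvent of $\mathcal A$ is compact, and it is bounded for $\operatorname{Re}s\ge C_0\xi$. It remains to bound it, uniformly in $n\ge1$, for $0\le\operatorname{Re}s\le C_0\xi$ and large $\omega=\operatorname{Im}s$.

Lemma 1 applies with $\delta\asymp1/\rho$. A unit right side adds a forcing $F$ of norm $O(1/\rho)$ to (7). The energy norm of the solution is at most $C\rho\|(V,Y)\|$. We must therefore prove that $\|(V,Y)\|\le C\|F\|$.

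Solutions of $V'=\mathsf M_0V$ satisfy

$$(e^{\xi x}\gamma\bar w)'=e^{\xi x}(|\gamma|^2+p_0^2|w|^2).$$

The argument for (B.4) thus applies to $V$ as well. In each block, the forced solution with zero end forces has traces $O(\sqrt\rho\|F\|)$. Subtract it and use $|W|\le C\sqrt\rho$, $|Z|\le C\rho$ and (8). After absorbing small terms,

$$|V^u|_\partial\le C\rho^{-1/2}|Y^u|_\partial+C\sqrt\rho\|F\|,\qquad|Y^u|_\partial\le C|V^u|_\partial+C\sqrt\rho\|F\|.$$

For large $\rho$, the end displacements are therefore $O(\sqrt\rho\|F\|)$. By (8), the end forces are $O(\|F\|/\sqrt\rho)$. The first estimate in (B.4) now gives $\|(V,Y)\|\le C\|F\|$. ∎
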